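\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{\bf Tuning Best Subset Selection for a Zero Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Primal-dual solvers for best subset selection certify their output only at hyper-parameters where the duality gap vanishes. We study how hard it is to find such hyper-parameters for the square loss. With $\ell_0$ and $\ell_2$ penalties, on a design of full column rank with $p$ features and condition number $\kappa$, at most $p^{O(1)}\kappa\log(2\kappa)$ supports are certified over the entire hyper-parameter range, whatever the response. They can be listed in time $\kappa$ times a polynomial. The exponent of $\kappa$ is optimal for the count and, under the strong exponential time hypothesis, for the running time. Deciding whether some ridge level certifies a model of a given size is NP-complete. With an $\ell_1$ penalty, good conditioning no longer helps. On nearly orthonormal designs, with exponentially large responses and $\ell_1$ weights allowed, it is NP-hard to tell whether the gap vanishes somewhere in an interval of $\ell_1$ weights or is of order $p$ throughout it.
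\end{abstract}

\section{Introduction}

Sparse regression explains a response with few features. Given a design $X\in\R^{n\times p}$ and a response $y\in\R^n$, we consider the generalized best subset selection problem
\begin{align}\label{eq:primal}
\min_{\beta\in\R^p}P(\beta)=\frac12\|y-X\beta\|^2+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\end{align}
Here $\lambda_0,\lambda_2>0$ and $\lambda_1\ge0$. The shrinkage terms help when the noise is strong \citep{mazumder}. Subset selection is NP-hard in general \citep{natarajan}.

\citet{ren2022} derived a concave dual of~\eqref{eq:primal} and built a primal-dual solver on it; see also \citet{ren2024}. They extended the duality theory of \citet{pilanci} and \citet{liu} for the $k$-sparse problem
\begin{align}\label{eq:ksparse}
\min_{\|\beta\|_0\le k}\ \frac12\|y-X\beta\|^2+\lambda_2\|\beta\|^2 .
\end{align}
The guarantees of their solver, including its polynomial complexity, need a zero duality gap. This condition can fail (Remark~\ref{rmk:gap}). There is a natural way to try to restore it: since the user chooses the hyper-parameters, one can search for values at which the gap closes and the model has the desired size. Each trial costs one convex solve. Experiments show that the relaxation becomes stronger as the ridge weight grows \citep{atamturk}, so one might even hope that bisection suffices.

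Earlier work treats the gap at given hyper-parameters. \citet{pilanci} characterize when their Boolean relaxation is exact. That relaxation is a perspective relaxation \citep{dong,xiedeng}, and \citet{askari} bound its gap in terms of the rank of $X$. Stronger semidefinite relaxations have been studied recently \citep{cifuentes,hou}. To our knowledge, neither the number of models that tuning can certify nor the complexity of the search has been determined.

We determine how far tuning can extend the primal-dual approach, in three results.
\begin{enumerate}
\item Let $\lambda_1=0$ and let $X$ have full column rank and condition number $\kappa$. At most $p^{O(1)}\kappa\log(2\kappa)$ supports are ever certified, and they can be listed in time $\kappa$ times a polynomial (Theorems~\ref{thm:count} and~\ref{thm:alg}). In contrast, $2^{p-2}$ different supports can be optimal when $\kappa<3$.
\item The exponent of $\kappa$ cannot be lowered in the count, nor in the running time under the strong exponential time hypothesis. The search problem is NP-complete. So is deciding whether the Boolean relaxation of~\eqref{eq:ksparse} is exact for some ridge weight (Theorem~\ref{thm:ridge}).
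\item The first result does not extend to the $\ell_1$ term that distinguishes the dual of \citet{ren2022}. On nearly orthonormal designs, with numbers of polynomial bit length, tuning $\lambda_1$ can certify exponentially many supports and is NP-hard (Theorem~\ref{thm:l1}).
\end{enumerate}

Section~\ref{sec:duality} recalls the dual and counts the certified supports. Sections~\ref{sec:algorithm} and~\ref{sec:analysis} give the algorithm and its analysis. Section~\ref{sec:lower} presents the lower bounds, Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, $t_+=\max\{t,0\}$, and $1_S$ for the indicator vector of $S$. The condition number is $\kappa=\sigma_{\max}(X)/\sigma_{\min}(X)$, and $\mathcal L$ is the bit length of a rational input. Throughout,
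\[
\mu=2\lambda_2,\qquad \vartheta=1/(1+\mu),\qquad b=\sqrt{\lambda_0/\lambda_2},\qquad \tau=\lambda_1+\mu b .
\]

\section{Duality Theory across Hyper-parameters}\label{sec:duality}

\subsection{Strong Duality}

Let $h(t)=\lambda_0 1[t\ne0]+\lambda_1|t|+\lambda_2t^2$. Its conjugate and its convex envelope are
\[
h^*(u)=\Big(\frac{(|u|-\lambda_1)_+^2}{4\lambda_2}-\lambda_0\Big)_+,\qquad
\bar h(t)=\lambda_1|t|+\lambda_2t^2+\lambda_0-\lambda_2(b-|t|)_+^2 .
\]
The dual objective of \citet{ren2022} is $D(\alpha)=-\frac12\|\alpha\|^2-y^\top\alpha-\sum_jh^*(u_j)$, where $u=-X^\top\alpha$. We denote the duality gap by $\xi=\min P-\max D$. Expanding a square gives
\begin{align}\label{eq:gap}
P(\beta)-D(\alpha)=\frac12\|X\beta-y-\alpha\|^2+\sum_j\big(h(\beta_j)+h^*(u_j)-u_j\beta_j\big),
\end{align}
and every term on the right is nonnegative.

Let $\bar P$ be the relaxation of $P$ with $\bar h$ in place of $h$, and let $\bar\beta$ minimize it. Identity~\eqref{eq:gap} also holds for $\bar P$ and $\bar h$. It shows that $\max D=\min\bar P$, attained at $\bar\alpha=X\bar\beta-y$. Hence $\xi\le\lambda_0p$ always, and $\xi=0$ if no entry satisfies $0<|\bar\beta_j|<b$.

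\begin{definition}[Certified support]
A vector $\beta$, and its support, are certified at $(\lambda_0,\lambda_1,\lambda_2)$ if $P(\beta)=D(\alpha)$ for some $\alpha$.
\end{definition}

These are the primal parts of the saddle points of \citet{ren2022}. By~\eqref{eq:gap}, $\beta$ is certified if and only if its correlations $u=X^\top(y-X\beta)$ satisfy
\begin{align}\label{eq:kkt}
|u_j|\le\tau\ \text{ if }\beta_j=0,\qquad\quad u_j=\lambda_1\mathrm{sign}(\beta_j)+\mu\beta_j\ \text{ and }\ |\beta_j|\ge b\ \text{ if }\beta_j\neq0 .
\end{align}
For $\lambda_1=0$, such a vector is the ridge fit $\beta_S=(X_S^\top X_S+\mu I)^{-1}X_S^\top y$ on its support $S$. So $S$ is certified if and only if the correlations of this fit satisfy
\begin{align}\label{eq:test}
\max_{j\notin S}u_j^2\ \le\ 2\mu\lambda_0\ \le\ \min_{j\in S}u_j^2 .
\end{align}
Up to the treatment of ties, this is the criterion of \citet{pilanci}.

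\begin{remark}\label{rmk:gap}
Remark~2.1 of \citet{ren2022} states that the minimax equality always holds for the square loss. It does not. For $X=1$, $y=5/2$ and $(\lambda_0,\lambda_1,\lambda_2)=(1,0,1)$, we have $\min P=37/12$ and $\max D=3$.
\end{remark}

\subsection{The Number of Certified Supports}

\begin{theorem}\label{thm:count}
Let $X$ have full column rank and let $y$ be arbitrary. At most $p^{O(1)}\kappa\log(2\kappa)$ supports are certified at some $(\lambda_0,0,\lambda_2)$ with $\lambda_0,\lambda_2>0$. The implied constants are absolute.
\end{theorem}

No such bound holds for optimal supports. Consider features $\gamma,\beta_1,\dots,\beta_{p-1}$ with
\[
\|y-X\beta\|^2=\Big(2-\frac\gamma2\Big)^2+\sum_j(1-\beta_j)^2+\frac1{16}\Big(\gamma-\sum_j2^{2-j}\beta_j\Big)^2 .
\]
This design has $\kappa<3$. Take $\lambda_1=0$ and $\lambda_0=\vartheta/2$. Without the last square, the minimizers of $P$ are the vectors with $\gamma=1/(\mu+1/4)$ and $(\beta_j)_j=\vartheta1_S$, for arbitrary $S$. The last square vanishes at such a vector exactly when
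\[
\sum_{j\in S}2^{2-j}=\frac{\mu+1}{\mu+1/4}.
\]
The left side determines $S$, and the right side takes every value in $(1,4)$. Hence each of the $2^{p-2}$ sets $S\ni1$ gives the unique solution of~\eqref{eq:primal} for some $\mu$. By Theorem~\ref{thm:count}, only an exponentially small fraction of these solutions can be certified with $\lambda_1=0$.

\section{Algorithm}\label{sec:algorithm}

\begin{definition}[Ridge tuning]
The input is a rational pair $(X,y)$ with $X$ of full column rank, an integer $k$, and intervals $I_0,I_2\subseteq(0,\infty)$ with rational or infinite endpoints. The question is whether a support of size $k$ is certified at some $(\lambda_0,0,\lambda_2)$ with $\lambda_0\in I_0$ and $\lambda_2\in I_2$.
\end{definition}

A certified model is separated from all other models of its size, so it can be read off an approximate solution of the relaxation. The difficulty is that the separation has no a priori scale, and neither $y$ nor $\lambda_2$ is bounded. We first rescale the problem and then search adaptively.

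\subsection{Rescaling around the Ridge Path}

Scaling $X$ only rescales $\lambda_2$, so assume $\frac12\le\|X\|\le1$. Then $\sigma:=\sigma_{\min}(X)\ge1/(2\kappa)$. Let $H=X^\top X+\mu I$, and let $\hat\beta(\mu)=H^{-1}X^\top y$ be the ridge fit on all features. Its entries are rational functions of $\mu$ of degree at most $p$.

A \emph{guess} consists of a size $1\le k<p$, an index $j_0$ with $\hat\beta_{j_0}\not\equiv0$, and an integer $0\le i\le\lceil\log_2(\kappa\sqrt p)\rceil$. Wherever $\hat\beta_{j_0}(\mu)\ne0$, put
\[
\varrho=2^i\hat\beta_{j_0},\qquad c=\hat\beta/\varrho,\qquad \pi_j=\frac\mu2\,(c_j^2-c_{j_0}^2).
\]
Define the disjoint sets $\mathcal I=\{j:|c_j|>1\text{ or }\pi_j>p\}$ and $\mathcal O=\{j:\pi_j<-p\}$, and let $\mathcal U$ contain the other indices. The sub-problem of the guess is to minimize
\begin{align}\label{eq:G}
G_\mu(z,\zeta)=\frac12\big\|X\big(\vartheta\, z\circ\zeta-(1-z)\circ c\big)\big\|^2+\frac{\vartheta(1-\vartheta)}2\sum_jz_j\zeta_j^2+\sum_{j\in\mathcal U}(1-z_j)\pi_j
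\end{align}
over
\[
\mathcal K=\Big\{(z,\zeta)\in[0,1]^p\times[-2,2]^p:\ \textstyle\sum_jz_j=k,\ \ z=1\text{ on }\mathcal I,\ \ z=0\text{ on }\mathcal O\Big\}.
\]
This is a convex problem in the variables $(z,z\circ\zeta)$.

Let $\phi(\mu)\in[-1,1]^m$, with $m=O(p^2)$, list the numbers $\vartheta$ and $c_j$ $(j\notin\mathcal I)$, all their products of degree two, and the numbers $\pi_j/p$ $(j\in\mathcal U)$. Expanding~\eqref{eq:G} gives
\begin{align}\label{eq:linear}
G_\mu(z,\zeta)=\langle a(z,\zeta),\phi(\mu)\rangle\quad\text{with}\quad\|a(z,\zeta)\|_\infty\le2p\ \text{ on }\mathcal K .
\end{align}

\subsection{Adaptive Bisection}

In the following cuts we ignore functions that vanish identically. First cut $(0,\infty)$ at the zeros of $\hat\beta_{j_0}$, $c_j^2-1$ and $\pi_j\pm p$. This makes $\mathcal I$ and $\mathcal O$ constant on each open interval. Then cut at the zeros of $\phi_l'$, $\phi_l'\pm\phi_r'$ and $\phi_l''\phi_r'-\phi_l'\phi_r''$, for all $l,r$. The resulting points and open intervals, other than the zeros of $\hat\beta_{j_0}$, are called \emph{pieces}. There are $p^{O(1)}$ of them.

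On a piece where $\phi$ is not constant, one coordinate $s=\phi_r(\mu)$ has the largest derivative in absolute value throughout. We use $s$ as the parameter. It ranges over an interval of length at most $2$, and each $\phi_l$ is a $1$-Lipschitz function of $s$ that is convex or concave. Extend $\phi$ to the endpoints by continuity and define
\[
V(s)=\min_{\mathcal K}\,\langle a(z,\zeta),\phi(s)\rangle+2p\sum_l\pm\phi_l(s),
\]
with each sign chosen to make its term concave. Algorithm~\ref{alg:list} refines an interval where $V$ bends.

\begin{algorithm}[h]
\caption{Listing the certified supports for $\lambda_1=0$}\label{alg:list}
\KwIn{data $X,y$; intervals $I_0,I_2$}
$\mathcal S\leftarrow\{\emptyset,\{1,\dots,p\}\}\cup\{\supp(\hat\beta(\mu)):\mu>0\}$\;
$\epsilon\leftarrow\sigma^2/(6000p)$; all sub-problems and values of $V$ are computed to accuracy $\epsilon$\;
\For{each guess and each piece with $\mathcal K\neq\emptyset$}{
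  \eIf{$\phi$ is constant on the piece}{take one point of the piece as the only sample\;}{
  starting from the range of $s$, halve an interval $[s_0,s_1]$ whenever $s_1-s_0>1/(48p)$ or the computed value of $2V(\frac{s_0+s_1}2)-V(s_0)-V(s_1)$ exceeds $5\epsilon$\;
  take the midpoints of the final intervals as samples\;}
  \For{each sample, with sub-problem solution $(z,\zeta)$}{
  add $\mathcal I\cup\{j\notin\mathcal I:|z_j(c_j+\vartheta\zeta_j)|\ge1/(4\sqrt p)\}$ to $\mathcal S$\;}
}
\Return the sets in $\mathcal S$ that satisfy~\eqref{eq:test} for some $\lambda_0\in I_0$ and $\lambda_2\in I_2$\;
\end{algorithm}

\section{Algorithm Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:alg}
Let $X$ have full column rank. Algorithm~\ref{alg:list} returns exactly the supports that are certified at some $(\lambda_0,0,\lambda_2)$ with $\lambda_0\in I_0$ and $\lambda_2\in I_2$. It solves at most $p^{O(1)}\kappa\log(2\kappa)$ convex sub-problems. On rational input it can be implemented in time $\kappa\,\mathcal L^{O(1)}$.
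\end{theorem}

In particular, ridge tuning takes polynomial time whenever $\kappa$ is polynomially bounded. No margin is needed in~\eqref{eq:test}: the algorithm also finds a support that is certified at a single value of $\lambda_2$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Tuning the Ridge Weight}

The strong exponential time hypothesis (SETH) states that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\epsilon)N})$ \citep{ip}. The Boolean relaxation of~\eqref{eq:ksparse} minimizes
\[
\Phi(z)=\frac12\,y^\top\big(I+\mu^{-1}X\,\mathrm{diag}(z)X^\top\big)^{-1}y
\]
over $z\in[0,1]^p$ with $\sum_jz_j\le k$. It is \emph{exact} if it has a minimizer in $\{0,1\}^p$.

\begin{theorem}\label{thm:ridge}
Let $\lambda_1=0$ and $\epsilon\in(0,1)$. The following hold for designs of full column rank whose column norms lie in $[1/2,2]$.
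\begin{enumerate}
\item For infinitely many $N$ there are an instance with $p=O_\epsilon(N)$ and a size $k$ such that exactly $2^N\ge\kappa^{1-\epsilon}$ supports of size $k$ are certified at some $(\lambda_0,\lambda_2)$. The values of $\lambda_2$ at which this happens form at least $2^N$ connected components.
\item Ridge tuning is NP-complete, already for $I_0=I_2=(0,\infty)$. So is deciding whether the Boolean relaxation of~\eqref{eq:ksparse} is exact for some $\lambda_2>0$.
\item Under SETH, neither problem can be solved in time $\kappa^{1-\epsilon}\mathcal L^{O(1)}$.
\end{enumerate}
\end{theorem}

The construction uses $\lambda_2$ as a clock. Pairs of nearly collinear features form a counter that runs through all assignments of a formula. One more pair for each clause keeps the gap open unless that clause is satisfied. A counter with a large base makes $\kappa$ only slightly larger than the number of assignments.

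\subsection{Tuning the $\ell_1$ Weight}

\begin{theorem}\label{thm:l1}
Fix rational $\lambda_0,\lambda_2>0$ and $\delta\in(0,1)$. There are a constant $c_0>0$ and a polynomial-time map from CNF formulas to rational triples $(X,y,\Lambda)$, with unit-norm columns and $\|X^\top X-I\|\le\delta$, such that:
\begin{enumerate}
\item if the formula is satisfiable, then $\xi=0$ for some $\lambda_1\in[\Lambda,2\Lambda]$;
\item if it is unsatisfiable, then $\xi\ge c_0p$ for every $\lambda_1\in[\Lambda,2\Lambda]$.
\end{enumerate}
For infinitely many $p$, one of these instances has at least $2^{c_0p}$ supports certified on that interval.
\end{theorem}

Since $\xi\le\lambda_0p$, the gap in the second case has the largest possible order.

\section{Discussion}\label{sec:discussion}

\subsection{Additional Remarks}

\begin{itemize}
\item[]\textbf{Source of hardness:} In both constructions $\bar P$ is strictly convex. At given hyper-parameters, its unique minimizer shows whether the gap is zero. The hardness lies in the search over a single shrinkage weight.
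\item[]\textbf{Scope:} All results concern the square loss. The upper bounds need full column rank, so they do not cover $p>n$, and we have not optimized their polynomial factors. Theorem~\ref{thm:ridge} concerns an exactly zero gap and does not bound the gap from below on negative instances. In Theorem~\ref{thm:l1}, $y$ and $\Lambda$ are exponentially large. After rescaling, this corresponds to $\lambda_1\in[1,2]$ and an exponentially small $\lambda_0$.
\end{itemize}

\subsection{Comparisons}

Exponentially long regularization paths are known for the Lasso \citep{mairal} and for support vector machines \citep{gartner}. \citet{disser} showed that exponential pivoting paths can encode NP-hard problems. Theorem~\ref{thm:ridge} needs more than a long path. The relaxed solution must return to exact integrality exponentially often, at a nearly optimal cost in conditioning.

Approximate paths with $O(\epsilon^{-1/2})$ pieces are due to \citet{mairal} and \citet{giesen}; see also \citet{ndiaye}. Our bisection follows this idea and the sandwich method for convex functions \citep{rote}. Those bounds depend on the parameter range and the scale of the data. The rescaling in Section~\ref{sec:algorithm} removes both dependences and turns an approximate path into an exact list.

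The proof of Theorem~\ref{thm:l1} borrows two devices from neural networks. One is the iterated tent map \citep{telgarsky}. The other is the simulation of a feedforward network by a symmetric one with weak feedback \citep{xieseung}.

\section{Conclusion}\label{sec:conclusion}

We studied the search for hyper-parameters that close the duality gap of best subset selection. With $\ell_0$ and $\ell_2$ penalties on designs of full column rank, the worst-case number of certified models is linear in the condition number, up to factors $p^{O(1)}\kappa^{o(1)}$. Under SETH, the exponent of $\kappa$ in the search time is also one. With an $\ell_1$ penalty, the search is NP-hard even on nearly orthonormal designs. We leave open whether the upper bounds extend to $p>n$ under sparse eigenvalue conditions.

\appendix

\bigskip
\noindent Appendix~\ref{app:upper} proves the upper bounds. Appendices~\ref{app:ridge} and~\ref{app:l1} give the two constructions. Symbols introduced in an appendix are local to it.

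\section{Proofs of Theorem~\ref{thm:count} and Theorem~\ref{thm:alg}}\label{app:upper}

In this section $\lambda_1=0$. Write
\[
f(\beta)=\frac12\|y-X\beta\|^2+\frac\mu2\|\beta\|^2,\qquad
F(z,v)=\frac12\|y-X(z\circ v)\|^2+\frac\mu2\sum_jz_jv_j^2 .
\]

\begin{lemma}\label{lem:growth}
Let $\beta^*$ be certified, with support $S$ of size $k$. For all $z\in[0,1]^p$ with $\sum_jz_j=k$ and all $v\in\R^p$,
\[
F(z,v)\ge f(\beta^*)+\frac12\|X(z\circ v-\beta^*)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $u=X^\top(y-X\beta^*)$, so that $u^\top\beta^*=\mu\|\beta^*\|^2$. Expanding the loss around $\beta^*$ gives
\[
F(z,v)-f(\beta^*)-\frac12\|X(z\circ v-\beta^*)\|^2=\frac\mu2\|\beta^*\|^2+\sum_jz_j\Big(\frac\mu2v_j^2-u_jv_j\Big)\ge\frac1{2\mu}\Big(\sum_{j\in S}u_j^2-\sum_jz_ju_j^2\Big).
\]
The right side is nonnegative, because $S$ holds the $k$ largest $|u_j|$ by~\eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:guess}
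Let $\beta^*\neq\hat\beta(\mu)$ be certified at $\mu$, with support $S$ of size $1\le k<p$. There is a guess with $\varrho\ne0$ for which the following hold at $\mu$, where $x^*=\beta^*/\varrho$. We have $\mathcal I\subseteq S$ and $\mathcal K\ne\emptyset$. Every $j\in S$ has $|x_j^*|\ge1/(2\sqrt p)$. Every $(z,\zeta)\in\mathcal K$ satisfies
\begin{align}\label{eq:growthG}
G_\mu(z,\zeta)-\min_{\mathcal K}G_\mu\ge\frac{\sigma^2}2\,\|z\circ(c+\vartheta\zeta)-x^*\|^2 .
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of the guess.} Sort the $|\hat\beta_j|$ in decreasing order. Let $S_0$ hold the first $k$ indices and let $j_0$ be the next one. Put $R=\|\beta^*-\hat\beta\|>0$. Since $\beta^*$ vanishes at one of the first $k+1$ indices, $R\ge|\hat\beta_{j_0}|$.

We have $f(\beta)=f(\hat\beta)+\frac12(\beta-\hat\beta)^\top H(\beta-\hat\beta)$, and $H$ has condition number at most $\kappa^2$. Lemma~\ref{lem:growth} gives $f(\beta^*)\le f(1_{S_0}\circ\hat\beta)$. Hence $R\le\kappa\sqrt p\,|\hat\beta_{j_0}|$. So some admissible $i$ satisfies $|\varrho|/2\le R\le|\varrho|$.

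The vector $H(\hat\beta-\beta^*)=u-\mu\beta^*$ vanishes on $S$, and its other entries are at most $\mu b$ in absolute value. As $H\succeq\mu I$, we get $R\le\sqrt p\,b$. Thus $|x_j^*|\ge b/|\varrho|\ge1/(2\sqrt p)$ on $S$.

\emph{The rescaled objective.} Substitute $v=\varrho(c+\vartheta\zeta)$. Then $z\circ v-\hat\beta=\varrho\Delta$ with $\Delta=\vartheta z\circ\zeta-(1-z)\circ c$. We use the identities
\begin{gather*}
F(z,v)=f(z\circ v)+\frac\mu2\sum_jz_j(1-z_j)v_j^2,\qquad \mu\vartheta^2=\vartheta(1-\vartheta),\\
\Delta_j^2+z_j(1-z_j)(c_j+\vartheta\zeta_j)^2=\vartheta^2z_j\zeta_j^2+(1-z_j)c_j^2 .
\end{gather*}
For $\sum_jz_j=k$ they give
\begin{align}\label{eq:rescaled}
\frac{F(z,v)-f(\hat\beta)}{\varrho^2}-\frac\mu2(p-k)c_{j_0}^2=\frac12\|X\Delta\|^2+\frac{\vartheta(1-\vartheta)}2\sum_jz_j\zeta_j^2+\sum_{j=1}^p(1-z_j)\pi_j .
\end{align}

\emph{Feasibility of $\beta^*$.} Let $\Delta^*=x^*-c$, so $\|\Delta^*\|\le1$. The vector $\beta^*$ corresponds to $z^*=1_S$ and $\zeta^*=(1+\mu)1_S\circ\Delta^*$, and there $F=f(\beta^*)$. On $S$ we have $\mu\Delta^*_j=-(X^\top X\Delta^*)_j$. Hence $\|\zeta^*\|_\infty\le2$. Off $S$ we have $|c_j|=|\Delta_j^*|\le1$.

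By Lemma~\ref{lem:growth}, the value of~\eqref{eq:rescaled} at $(z^*,\zeta^*)$ is at most its value at $(1_{S_0},0)$. Therefore
\[
\sum_{j\notin S}\pi_j\le\sum_{j\notin S_0}\pi_j+\frac p2 .
\]
Since $\pi_j\ge0$ on $S_0$ and $\pi_j\le0$ elsewhere, this says $\sum_{j\in S\triangle S_0}|\pi_j|\le p/2$. So $S$ contains every $j$ with $\pi_j>p$ and no $j$ with $\pi_j<-p$. We conclude that $\mathcal I\subseteq S$, $\mathcal O\cap S=\emptyset$ and $(z^*,\zeta^*)\in\mathcal K$.

On $\mathcal K$, the right side of~\eqref{eq:rescaled} differs from $G_\mu$ by a term that depends only on $\mu$. Lemma~\ref{lem:growth} now gives~\eqref{eq:growthG}.
\end{proof}

\begin{lemma}\label{lem:bisect}
On each piece, the bisection produces $O(p+\sqrt{pm/\epsilon})$ intervals. The solution computed at the midpoint of a final interval is $11\epsilon$-optimal throughout that interval.
\end{lemma}

\begin{proof}
By~\eqref{eq:linear}, for each $(z,\zeta)\in\mathcal K$ the function $g(s)=\langle a(z,\zeta),\phi(s)\rangle+2p\sum_l\pm\phi_l(s)$ is concave and $4pm$-Lipschitz. So is their minimum $V$. For an interval $[s_0,s_1]$ with midpoint $\bar s$, put $\nabla=2V(\bar s)-V(s_0)-V(s_1)$. Its computed value has error at most $4\epsilon$.

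A final interval has $\nabla\le9\epsilon$. Let $g$ belong to the solution computed at $\bar s$. For $s$ in the interval and $s'=2\bar s-s$, concavity of $g$ and $V$ gives
\[
g(s)-V(s)\le g(s)+g(s')-V(s)-V(s')\le2g(\bar s)-V(s_0)-V(s_1)\le\nabla+2\epsilon\le11\epsilon .
\]

Only $O(p)$ intervals are halved because of their length. Every other halved interval has $\nabla>\epsilon$. At depth $d$ the intervals have length at most $2^{1-d}$, so $\nabla$ is at most $2^{-d}$ times the drop in the slope of $V$ across the interval. The total drop is at most $8pm$. Hence at most $\min\{2^d,\,8pm2^{-d}/\epsilon\}$ such intervals occur at depth $d$. The sum over $d$ is $O(\sqrt{pm/\epsilon})$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:count} and~\ref{thm:alg}]
Let $\beta^*$ be certified at $\mu$, with support $S$. If $|S|\in\{0,p\}$ or $\beta^*=\hat\beta(\mu)$, then $S$ enters $\mathcal S$ in the first line. That line adds only $p^{O(1)}$ sets.

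Otherwise take the guess from Lemma~\ref{lem:guess}, and the sample whose piece and final interval contain $\mu$. By Lemma~\ref{lem:bisect} and~\eqref{eq:growthG}, its solution satisfies
\[
\|z\circ(c+\vartheta\zeta)-x^*\|\le\frac{\sqrt{22\epsilon}}\sigma\le\frac1{16\sqrt p},
\]
with $c$ and $\vartheta$ evaluated at $\mu$. Evaluating them at the sample changes each entry $j\notin\mathcal I$ by at most $3/(48p)$. So the quantity thresholded by the algorithm is at least $3/(8\sqrt p)$ on $S\setminus\mathcal I$, and at most $1/(8\sqrt p)$ off $S$. Thus $S$ enters $\mathcal S$. The last line keeps exactly the certified sets.

There are $p^{O(1)}\log(2\kappa)$ pairs of a guess and a piece. Each needs $p^{O(1)}\kappa$ solves by Lemma~\ref{lem:bisect}. This bounds the number of solves and also $|\mathcal S|$, which proves Theorem~\ref{thm:count}.

For the running time we use two standard facts. First, the real roots of rational univariate polynomials can be isolated in polynomial time, and rational functions can be sign-tested and approximated at these roots \citep{bpr}. This yields the pieces and the values $\phi(s)$; since $\phi$ is $1$-Lipschitz, $s$ may first be replaced by a nearby rational number in its range. It also handles the last line, because eliminating $\lambda_0$ from~\eqref{eq:test} leaves $O(p^2)$ polynomial inequalities in $\mu$ of degree $O(p)$. Second, a Lipschitz convex function can be minimized over a rational polytope to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ \citep{gls}. This applies to~\eqref{eq:G} in the variables $(z,z\circ\zeta)$, and by~\eqref{eq:linear} rounding its data changes it uniformly little. Finally, $\log\kappa\le\mathcal L^{O(1)}$, and the algorithm needs $\kappa$ and $\sigma$ only up to constant factors.
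\end{proof}

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

Say that a set $S$ \emph{passes} at $\mu$ if the ridge fit on $S$ satisfies $\min_{j\in S}|u_j|\ge\max_{j\notin S}|u_j|$. A certified set passes. A passing set is certified for some $\lambda_0>0$ if its fit has no zero coefficient.

The function $\Phi$ is convex and nonincreasing in each variable, and $\partial_j\Phi(1_S)=-u_j^2/(2\mu)$. Hence the Boolean relaxation is exact if and only if some set of size $k$ passes.

\subsection{The Instance}

Fix an integer $r\ge8/\epsilon$, and let $B=2^r$ and $W=16B$. Take a CNF formula with $N=rL$ variables, adding unused variables if needed. Split the variables into $L$ blocks of size $r$. An assignment is then a string of digits $\nu_1,\dots,\nu_L\in\{0,\dots,B-1\}$. Put $\chi_{Cj}(\nu)=1$ if the value $\nu$ of block $j$ satisfies clause $C$, and $\chi_{Cj}(\nu)=0$ otherwise.

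Let $\varepsilon$ be the reciprocal of a sufficiently large polynomial in the size of the formula. The notation $O^*(\cdot)$ hides polynomial factors that do not depend on $\varepsilon$, $\mu$ or the support. Set $w_j=W^{j-L-1}$ for $1\le j\le L$, and $w_0=\varepsilon w_1$.

There are two single features, with coefficients $\gamma_0$ and $\gamma_1$. There is also a pair of features, with coefficients $\beta_e^+$ and $\beta_e^-$, for each clause $e=C$ and for each $e=(j,\ell)$ with $1\le j\le L$ and $1\le\ell<B$. Define the linear forms
\begin{gather*}
d_e=\beta_e^+-\beta_e^-,\qquad A_j=\sum_\ell d_{j\ell},\qquad \rho_j=\gamma_1-2\gamma_0-\sum_{i>j}w_iA_i-\frac12w_jA_j,\\
Y_C=\sum_j\Big(\chi_{Cj}(0)\gamma_0+\sum_\ell\big(\chi_{Cj}(\ell)-\chi_{Cj}(\ell-1)\big)\frac{\gamma_0+d_{j\ell}}2\Big).
\end{gather*}
The data $(X,y)$ have one row for each square in
\begin{align*}
\|y-X\beta\|^2&=(1+\varepsilon-\gamma_0)^2+\Big(2-\frac{\gamma_1}2\Big)^2+\sum_e(1-\beta_e^+-\beta_e^-)^2+\varepsilon^2\|Z\beta\|^2,\\
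\|Z\beta\|^2&=\sum_j\rho_j^2+\sum_{j,\ell}w_j^2\Big((2\ell-B)\gamma_0+\frac{d_{j\ell}}4\Big)^2+w_0^2\sum_C(2Y_C-d_C)^2 .
\end{align*}
Let $k$ be the number of pairs plus two. The data are rational and have polynomial size.

We have $\|Z\|=O^*(1)$. So $\|X\|\le2$, and all column norms lie in $[1/2,2]$. From $X\beta$ we can recover $\gamma_0$, $\gamma_1$ and the sums $\beta_e^++\beta_e^-$ directly. The second group of rows of $Z$ then gives the $d_{j\ell}$, and the third gives the $d_C$. This linear recovery map has norm $O^*(1/(\varepsilon w_0))$. Hence $X$ has full column rank, and
\begin{align}\label{eq:kappa}
\kappa=O^*(\varepsilon^{-2}W^L)=O^*\big(\varepsilon^{-2}\,2^{(1+4/r)N}\big).
\end{align}

Let $f_e$, $f_0$ and $f_1$ be the partial derivatives of $-\frac12\|Z\beta\|^2$ with respect to $d_e$, $\gamma_0$ and $\gamma_1$. The correlations are
\[
u_e^\pm=1-\beta_e^+-\beta_e^-\pm\varepsilon^2f_e,\qquad u_0=1+\varepsilon-\gamma_0+\varepsilon^2f_0,\qquad u_1=1-\frac{\gamma_1}4+\varepsilon^2f_1 .
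\]
A ridge fit on $S$ has $u_j=\mu\beta_j$ on $S$. If $S$ contains exactly one member of pair $e$, the one with sign $s_e$, then the correlations of that member and of the other one are
\begin{align}\label{eq:inout}
u_e^{\rm in}=\mu\vartheta(1+\varepsilon^2s_ef_e),\qquad u_e^{\rm out}=u_e^{\rm in}-2\varepsilon^2s_ef_e .
\end{align}

Call $S$ \emph{regular} if it contains both single features and exactly one member of each pair. For regular $S$, we have $X_S^\top X_S=\mathrm{diag}(1,\frac14,1,\dots,1)+O^*(\varepsilon^2)$ and $X_S^\top y=(1+\varepsilon,1,\dots,1)$. So, uniformly in $\mu>0$, the ridge fit satisfies
\begin{align}\label{eq:fit}
\frac{d_e}\vartheta=s_e+O^*(\varepsilon^2),\qquad\frac{\gamma_0}\vartheta=1+\varepsilon+O^*(\varepsilon^2),\qquad\frac{\gamma_1}\vartheta=\frac{\mu+1}{\mu+1/4}+O^*(\varepsilon^2).
\end{align}
At this fit, differentiation gives
\begin{align}
f_{j\ell}&=w_j\Big(\frac{\rho_j}2+\sum_{1\le i<j}\rho_i\Big)-\frac{w_j^2}4\Big((2\ell-B)\gamma_0+\frac{d_{j\ell}}4\Big)+O^*(\varepsilon^2w_j^2\vartheta),\label{eq:fdigit}\\
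f_C&=w_0^2(2Y_C-d_C).\notag
\end{align}
The error term in~\eqref{eq:fdigit} is the contribution of the clause rows.

A regular set \emph{encodes} the assignment $\nu$ if $s_{j\ell}=1$ exactly when $\ell\le\nu_j$. In that case the sum defining $Y_C$ telescopes. With $n_C=\sum_j\chi_{Cj}(\nu_j)$, we get
\begin{align}\label{eq:fclause}
s_Cf_C=w_0^2\vartheta\,\big(2n_Cs_C-1+O^*(\varepsilon)\big).
\end{align}
Let $S_\nu$ be the regular set that encodes $\nu$ and has $s_C=1$ for every clause.

\subsection{Which Sets Pass}

\begin{lemma}\label{lem:sound}
If a set $S$ of size $k$ passes at some $\mu>0$, then $S=S_\nu$ for a satisfying assignment $\nu$.
\end{lemma}

\begin{proof}
\emph{The set is regular.} Any ridge fit has $\|y-X\beta\|\le\|y\|$. This gives $\varepsilon\|Z\beta\|\le\|y\|$ and $\mu\|\beta\|\le\|X\|\,\|y\|$. Hence $(1+\mu)\varepsilon^2\|Z^\top Z\beta\|=O^*(\varepsilon)$. So each of $\varepsilon^2f_e$, $\varepsilon^2f_0$ and $\varepsilon^2f_1$ is at most $\vartheta/4$ in absolute value.

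Since $k>2$, the set $S$ meets some pair $e$. If it contains one member, that member's correlation is given by~\eqref{eq:inout}. If it contains both, then $u_e^\pm=\mu/(\mu+2)\pm\varepsilon^2f_e$. As $\mu/(\mu+2)\le\mu\vartheta=1-\vartheta$, in either case
\[
\min_{j\in S}|u_j|\le1-\tfrac34\vartheta .
\]
A single feature outside $S$, or a member of a pair disjoint from $S$, has correlation at least $1-\vartheta/4$. This is impossible for a passing set. So $S$ contains both single features and meets every pair. Since $|S|=k$, it is regular.

\emph{It encodes a satisfying assignment.} Passing and~\eqref{eq:inout} imply $s_ef_e\ge0$ for every $e$. Suppose that $s_{j\ell}=-1$ and $s_{j\ell'}=1$ with $\ell<\ell'$. Then $f_{j\ell}\le0\le f_{j\ell'}$. But~\eqref{eq:fit} and~\eqref{eq:fdigit} give
\[
f_{j\ell}-f_{j\ell'}=\frac{w_j^2\vartheta}4\Big(2(\ell'-\ell)+\frac12+O^*(\varepsilon)\Big)>0 .
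\]
So within each block the positive signs come first, and $S$ encodes an assignment $\nu$. By~\eqref{eq:fclause}, the inequality $s_Cf_C\ge0$ forces $n_C\ge1$ and $s_C=1$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\nu$ is a satisfying assignment, then $S_\nu$ is certified for some $\mu\in[1/4,1]$ and $\lambda_0>0$.
\end{lemma}

\begin{proof}
Consider the ridge fit on $S_\nu$. By~\eqref{eq:fit}, $A_j=\vartheta(2\nu_j-B+1+O^*(\varepsilon))$, so $|A_j|\le B\vartheta$. Note also that $B/(W-1)\le1/15$. The function
\[
\Theta(\mu)=\gamma_1-2\gamma_0-\sum_{j=1}^Lw_jA_j
\]
is continuous, and $\Theta/\vartheta$ is within $1/15+O^*(\varepsilon)$ of $(\mu+1)/(\mu+1/4)-2$. The latter equals $1/2$ at $\mu=1/4$ and $-2/5$ at $\mu=1$. Choose $\mu$ between these values with $\Theta(\mu)=0$.

At this point $\rho_j=\frac12w_jA_j+\sum_{1\le i<j}w_iA_i$. Hence $|\rho_j-\frac12w_jA_j|\le w_j\vartheta/15$ and $|\rho_j|\le Bw_j\vartheta$. It follows that
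\[
\Big|\frac{\rho_j}2+\sum_{1\le i<j}\rho_i-\frac{w_jA_j}4\Big|\le\frac{w_j\vartheta}{10}.
\]
The odd integer $2(\nu_j-\ell)+1$ has sign $s_{j\ell}$. So~\eqref{eq:fdigit} gives
\[
\frac{s_{j\ell}f_{j\ell}}{w_j^2\vartheta}\ge\frac14\Big(|2(\nu_j-\ell)+1|-\frac14\Big)-\frac1{10}-O^*(\varepsilon)\ge\frac3{16}-\frac1{10}-O^*(\varepsilon)>0 .
\]
Also $s_Cf_C>0$ by~\eqref{eq:fclause}. Now~\eqref{eq:inout} yields $u_e^{\rm in}\ge\mu\vartheta\ge u_e^{\rm out}>0$ for every pair, where positivity holds because $\mu\vartheta\ge1/5$. By~\eqref{eq:fit}, $\gamma_0,\gamma_1\ge\vartheta$, so $u_0,u_1\ge\mu\vartheta$. Thus~\eqref{eq:test} holds with $\lambda_0=\mu\vartheta^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, a set of size $k$ passes somewhere if and only if it is certified somewhere, and these sets correspond bijectively to the satisfying assignments. So both decision problems are NP-hard. They are in NP, because for a guessed $S$ it remains to decide a system of univariate polynomial inequalities. This proves the second statement.

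We have $(1+4/r)(1-\epsilon)\le1-\epsilon/2$. By~\eqref{eq:kappa}, $\kappa^{1-\epsilon}$ is at most $2^{(1-\epsilon/2)N}$ times a polynomial in the size of the formula. This proves the third statement.

For the first statement take the formula without clauses. Then $p=O_\epsilon(N)$, there are exactly $2^N$ certified supports of size $k$, and $2^N\ge\kappa^{1-\epsilon}$ for large $N$. By~\eqref{eq:fit}, $S_\nu$ is certified wherever it passes. So it is certified on a nonempty closed subset of $\{\mu>0\}$. These subsets are pairwise disjoint by Lemma~\ref{lem:growth}, since $X$ has full column rank. Each connected component of their union therefore lies in just one of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

Constants in this section may depend on $\lambda_0$, $\lambda_2$ and $\delta$.

\subsection{A Circuit with One Input}

Take a CNF formula with $N$ variables. We build a circuit with input $t\in[-1,1]$. Each gate outputs the positive part of an affine function of earlier gates, called its \emph{pre-activation}. The first gate is $g_0=(2+t)_+$. With the abbreviations $t_0=g_0-2$ and $t_i=3(g_i^++g_i^-)-2$, the next gates are
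\[
g_i^\pm=(\pm t_{i-1})_+\quad(1\le i\le N),\qquad
g_C=\Big(1-6\sum_{(i,\pm)\in C}g_i^\pm\Big)_+,\qquad
g_{\rm out}=\Big(1-2\sum_Cg_C\Big)_+ .
\]
The middle sum runs over the literals of the clause $C$. Finally we add \emph{probes}, each computing $(g_{\rm out})_+$. There are as many probes as other gates.

\begin{lemma}\label{lem:circuit}
For each satisfying assignment $s\in\{\pm1\}^N$ there is an input at which $\mathrm{sign}(t_{i-1})=s_i$ for all $i$ and every pre-activation has absolute value at least $1/3$. If the formula is unsatisfiable, the pre-activation of $g_{\rm out}$ is at most $-1$ for every input.
\end{lemma}

\begin{proof}
The circuit computes $t_i=3|t_{i-1}|-2$. Given $s$, set $t_N=0$ and $t_{i-1}=s_i(t_i+2)/3$, and take $t=t_0$. Then $1/3\le|t_{i-1}|\le1$ for all $i$. Each clause has pre-activation at most $-1$. The output and the probes have pre-activation $1$.

Now let the formula be unsatisfiable and let $t$ be arbitrary. The signs of the $t_{i-1}$, with zeros resolved arbitrarily, violate some clause $C$. All literal gates of $C$ vanish. So $g_C=1$, and the claim follows.
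\end{proof}

\subsection{The Instance and Its Gap}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
\emph{The data.} Number the gates $0,\dots,J$ in order. For $j\ge1$, write the pre-activation as $c_j+\sum_{i<j}A_{ji}g_i$. Fix an integer $K\ge4(1+\mu)^2/\delta^2$ and put $\chi=(1+\mu)(1-1/K)$, so that $\chi>\mu$. Fix a rational $\theta$ with
\[
b':=\frac{\theta-\mu b}{\chi-\mu}\in\Big[\frac b3,\frac{2b}3\Big].
\]
We will choose a small $\varepsilon$ and then a large $T$, both of polynomial bit length.

There is one feature for each gate, and each gate $j\ge1$ has $K$ further features, called its \emph{helpers}. We specify $Q=X^\top X$ and $q=X^\top y$. The matrix $Q$ has unit diagonal. Its entry between gates $i<j$ is $-\chi\varepsilon^{j-i}A_{ji}$. Its entry between a gate and each of its helpers is $(1+\mu)/K$. All other entries vanish. For small $\varepsilon$,
\[
\|Q-I\|\le(1+\mu)/\sqrt K+\delta/2\le\delta .
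\]
Every helper has the entry $q_{\rm h}=6T(1+\mu)$ in $q$. For the gates, set
\[
q_0=5T(1+\mu),\qquad q_j=q_{\rm h}+T\chi\varepsilon^jc_j+\theta\,1[j\text{ is a probe}]\quad(j\ge1).
\]
A rational $X$ with $X^\top X=Q$ can be found in polynomial time. Take an $LDL^\top$ factorization, and write each pivot $a/a'=aa'/a'^2$ as a sum of rational squares using the binary expansion of $aa'$. Then let $y=XQ^{-1}q$. Put $\Lambda=2T(1+\mu)$, and parametrize $[\Lambda,2\Lambda]$ by $\lambda_1=T(1+\mu)(3-t)$ with $t\in[-1,1]$.

\emph{The helpers cancel $\lambda_1$.} Let $u=q-Q\beta$. A helper $i$ of gate $j$ satisfies $u_i=\lambda_1+\mu\beta_i$ exactly when $\beta_i=T(3+t)-\beta_j/K$. If all helpers of $j$ do so, substitution gives
\begin{align}\label{eq:gate}
u_j-\lambda_1-\mu\beta_j=q_j-q_{\rm h}-\chi\beta_j-\sum_{\text{gates }i\ne j}Q_{ji}\beta_i .
\end{align}

\emph{The elastic net runs the circuit.} For this step drop the $\ell_0$ penalty and the terms $\theta$. Write the gate coefficients as $\beta_j=T\varepsilon^j\tilde g_j$, and give the helpers the values above. For $j\ge1$, the right side of~\eqref{eq:gate} becomes $T\chi\varepsilon^j(\omega_j-\tilde g_j)$, where
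\[
\omega_j=c_j+\sum_{i<j}A_{ji}\tilde g_i+\sum_{i>j}\varepsilon^{2(i-j)}A_{ij}\tilde g_i .
\]
Gate $0$ has no helpers. For it, $u_0-\lambda_1-\mu\beta_0=T(1+\mu)(\omega_0-\tilde g_0)$, where
\[
\omega_0=2+t+(1-1/K)\sum_{i>0}\varepsilon^{2i}A_{i0}\tilde g_i .
\]
Thus $\omega$ is the vector of pre-activations plus a feedback term $E\tilde g$, with $\|E\|$ at most $\varepsilon^2$ times a polynomial.

Let $\Gamma(\eta)$ be the vector of gate values when $\eta$ is added to the pre-activations. Both $\|\Gamma(0)\|$ and the Lipschitz constant of $\Gamma$ are at most $2^{\mathrm{poly}(J)}$, uniformly in $t$. So for a suitable $\varepsilon=2^{-\mathrm{poly}(J)}$, the map $\tilde g\mapsto\Gamma(E\tilde g)$ is a contraction, and its fixed point has three properties: $\tilde g=\omega_+$, each $\omega_j$ is within $1/6$ of the true pre-activation, and $\varepsilon|\omega_j|\le1$.

Let $\beta^\circ$ and $u^\circ$ be the resulting coefficients and correlations. The helpers have coefficients at least $T$. Every positive coefficient satisfies $u_j^\circ=\lambda_1+\mu\beta_j^\circ$. Every other feature is a gate $j\ge1$ with $\beta_j^\circ=0$ and
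\[
u_j^\circ=\lambda_1+T\chi\varepsilon^j\omega_j\in[0,\lambda_1].
\]
These are the optimality conditions, so $\beta^\circ$ minimizes the elastic net objective.

\emph{The relaxation stays close.} The elastic net objective is $\mu$-strongly convex. The objective $\bar P$ differs from it by a function with Lipschitz constant at most $\sqrt p\,(\mu b+\theta)$. Hence the minimizer $\bar\beta$ of $\bar P$ and its correlations $\bar u$ are within $O(\sqrt p)$ of $\beta^\circ$ and $u^\circ$, uniformly in $T$ and $t$. Choose $T$ so that $T\varepsilon^J$ is a sufficiently large multiple of $p$. Then:
\begin{itemize}
\item every helper, and every gate with true pre-activation at least $1/3$, has $\bar\beta_j>b$;
\item every gate with true pre-activation at most $-1/3$ has $|\bar u_j|<\lambda_1<\tau$, and so $\bar\beta_j=0$.
\end{itemize}

\emph{Satisfiable formulas.} At an input given by Lemma~\ref{lem:circuit}, every feature falls under one of these two cases. So $\xi=0$ and $\bar\beta$ is certified. Its support determines the assignment. For the formula without clauses, this gives $2^N$ certified supports with $p=O(N)$.

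\emph{Unsatisfiable formulas.} For every $t$, the output gate has coefficient zero. The helpers exceed $b$, so they satisfy $\bar u_i=\lambda_1+\mu\bar\beta_i$ and~\eqref{eq:gate} applies. For a probe $j$ it reads
\[
\bar u_j=\lambda_1+\theta-(\chi-\mu)\bar\beta_j .
\]
We also have $\bar u_j\in\partial\bar h(\bar\beta_j)$. Since $\partial\bar h$ is monotone and $\chi>\mu$, these two conditions have a unique solution, namely $\bar\beta_j=b'$ and $\bar u_j=\tau$.

Apply~\eqref{eq:gap} at the dual optimum $\bar\alpha=X\bar\beta-y$, and use $h^*(\tau)=0$. For every $\beta$,
\[
P(\beta)-D(\bar\alpha)\ge\sum_{\text{probes }j}\Big(\frac{1-\delta}2(\beta_j-b')^2+h(\beta_j)-\tau\beta_j\Big).
\]
The quantity $h(\beta_j)-\tau\beta_j$ is nonnegative, and it is at least $\lambda_2(\beta_j-b)^2$ when $\beta_j\ne0$. Either $|\beta_j-b'|\ge b/6$, or else $\beta_j\neq0$ and $|\beta_j-b|\ge b/6$. So each probe contributes at least $\min\{(1-\delta)/2,\lambda_2\}\,b^2/36$. There are at least $p/(2K+2)$ probes. Hence $\xi\ge c_0p$ for a constant $c_0>0$, which we take small enough for the counting statement as well.
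\end{proof}

\end{document}
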